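\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\den}[1]{\left\langle #1\right\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\Wr}{\mathsf{Wrong}}
\newcommand{\Dis}{\mathsf{Dis}}
\newcommand{\Cr}{\mathsf{Crowd}}
\newcommand{\Al}{\mathsf{Alarm}}
\newcommand{\Ld}{\mathsf{Load}}
\newcommand{\Cen}{\mathsf{Cen}}
\newcommand{\Rich}{\mathsf{Rich}}
\newcommand{\Vis}{\mathsf{Vis}}

\title{Eliminating Many Rounds at Once:\\ Tight Bounds on Vertex Survival for Matching in Regular Trees}
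\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khoury and Schild [FOCS'25] obtained their lower bound for distributed maximal matching by showing that every $r$-round matching algorithm on the $\Delta$-regular tree leaves a vertex unmatched with probability at least $2^{-O(r)}$. This bound on the \emph{vertex survival probability} is attained while $r=O(\log\Delta)$. For larger $r$, and in particular for constant degree, their work leaves the correct rate open.

In this work, we determine the rate for every $\Delta\ge3$. Reaching survival probability $\eps\le 1/2$ on the $\Delta$-regular tree takes
\[
\Theta\left(\log\frac1\eps+\frac{\log^2(1/\eps)}{\log\Delta}\right)
\]
rounds of the randomized LOCAL model, with absolute constants. So the optimal survival probability is exponential in $r$ only up to $r\approx\log\Delta$. From there on it is $2^{-\Theta(\sqrt{r\log\Delta})}$. For constant degree, this raises the lower bound from $\Omega(\log(1/\eps))$ to a tight $\Omega(\log^2(1/\eps))$.

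Our main technical contribution is a self-reduction that removes many rounds in one step. Earlier self-reductions pay a constant factor in the error for each round. We show that at a small error level $\eps$, one constant factor pays for $\Theta(\log_\Delta(1/\eps))$ rounds. The matching upper bound samples alternating random walks.
\end{abstract}

\section{Introduction}

Matching is one of the basic symmetry-breaking problems of the LOCAL model. In this model, the nodes of an $n$-node graph of maximum degree $\Delta$ exchange messages in synchronous rounds, and the cost of an algorithm is its number of rounds. For two decades, the best randomized lower bound for maximal matching in terms of $n$ was the one of Kuhn, Moscibroda, and Wattenhofer~\cite{KMW}. Khoury and Schild~\cite{KS} improved it to $\Omega(\min\{\log\Delta,\sqrt{\log n}\})$.

Their proof rests on one quantity. The \emph{vertex survival probability} $P_f$ of a matching algorithm $f$ on the $\Delta$-regular tree is the probability that $f$ leaves a given vertex unmatched. They show that every $r$-round algorithm has $P_f\ge 2^{-O(r)}$, whatever the degree~\cite[Theorem~2]{KS}. Balliu, Casagrande, d'Amore, and Olivetti~\cite{BCdO} simplified the argument and extended it to $b$-matching and edge coloring. Balliu, d'Amore, and Olivetti~\cite{BdO} then turned it into a general lifting theorem for round elimination. For matching with error $\eps$, all three works give a lower bound of $\Omega(\log(1/\eps))$ rounds.

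For large degree this is the right answer. Khoury, Purohit, Schild, and Wang~\cite{KPSW} match all but an $\eps$-fraction of the vertices of a regular graph in $O(\log(1/\eps))$ rounds when $\Delta\ge\operatorname{poly}(1/\eps)$. They also prove lower bounds for small degree, but on graphs with many short cycles, so these say nothing about trees. On a regular tree of any degree $\Delta\geq 3$, the survival probability can be made arbitrarily small, and there is even a factor of iid perfect matching~\cite{LN,CL}. This leaves the question of how far the survival bound can be improved once $\eps$ falls below $1/\operatorname{poly}(\Delta)$.

\paragraph{Our Contribution:} We answer this question for all degrees and all error levels.

\begin{thm}\label{thm:main}
Let $\Delta\ge3$ and $0<\eps\le1/2$. The least $r$ for which some $r$-round matching algorithm $f$ on the $\Delta$-regular tree has $P_f\le\eps$ is
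\[
\Theta\left(\log\frac1\eps+\frac{\log^2(1/\eps)}{\log\Delta}\right).
\]
The implied constants are absolute.
\end{thm}

Equivalently, once $r$ exceeds an absolute constant, the optimal survival probability is
\begin{equation}\label{eq:rate}
P^*(r,\Delta)=2^{-\Theta\left(\min\left\{r,\ \sqrt{r\log\Delta}\right\}\right)}.
\end{equation}
The lower bound in~\eqref{eq:rate} holds for every $r\ge1$.

\paragraph{Implications:}
\begin{enumerate}
\renewcommand{\labelenumi}{(I\arabic{enumi})}
\item The exponent in the survival bound of~\cite{KS} has the right order exactly when $r=O(\log\Delta)$. Beyond that point it improves to $\sqrt{r\log\Delta}$, and no further. On the $3$-regular tree, near-perfect matching takes $\Theta(\log^2(1/\eps))$ rounds.
\item On an $n$-vertex regular graph of degree at least $3$, an algorithm that runs for at most about half the girth leaves $n\cdot2^{-O(\sqrt{\log n})}$ vertices unmatched in expectation. This is tight when the girth is $\Omega(\log_\Delta n)$ and $\Delta\le 2^{\sqrt{\log n}}$ (Corollary~\ref{cor:finite}). For constant degree and logarithmically many rounds, the earlier bound gives only $n^{1-\Theta(1)}$.
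\item In every automorphism-equivariant finitary factor of iid perfect matching of the $\Delta$-regular tree, the coding radius has tail at least $2^{-O(\sqrt{r\log\Delta})}$ (Corollary~\ref{cor:finitary}). In the language of Brandt et al.~\cite{BCGGRV}, who ask about uniform complexities in the range $\Omega(\log(1/\eps))$, perfect matching has uniform complexity $\Omega(\log^2(1/\eps))$ for fixed $\Delta$.
\item The lower bound of Theorem~\ref{thm:main} also applies to properly coloring all but an $\eps$-fraction of the edges of the tree with $\Delta$ colors. Indeed, some color class then has survival probability at most $\eps$.
\end{enumerate}
Theorem~\ref{thm:main} does not change the lower bound for \emph{maximal} matching, which uses only $r=O(\log\Delta)$. We also do not claim that the tail in (I3) is attained by a finitary factor.

\paragraph{Roadmap:} Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} derives Theorem~\ref{thm:main} and its corollaries from three lemmas. The two lower bound lemmas are proved in Section~\ref{sec:elim}, which is the core of the paper. The algorithm is in Section~\ref{sec:upper}.

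\section{Technical Overview}\label{sec:overview}

\paragraph{Prior Techniques:} The self-reductions of~\cite{KS,BCdO,BdO} shrink the view of an algorithm by one hop and guess the output from the smaller view. The error grows by a constant factor per hop, so these arguments give exponential bounds.

\paragraph{Our Technique:} We also guess from a smaller view, but we keep the algorithm fixed. Let $u_t$ be the expected number of edges at a vertex whose status is guessed incorrectly from radius $t$. Then $u_r=0$ and $u_0\approx1$. We prove that
\[
u_t=O(u_{t+\ell}+\ell P_f)\qquad\text{whenever}\qquad u_{t+\ell}+\ell P_f\le\Delta^{-1000\ell}.
\]
If $P_f\le\eps$, we can apply this $\Omega(\log(1/\eps))$ times with $\ell=\Theta(\log_\Delta(1/\eps))$. The product of these two numbers is the new term in Theorem~\ref{thm:main}.

\paragraph{Blaming distant errors:} The status of an edge can be computed from the edges $\ell$ steps away on either side, unless an unmatched vertex intervenes. So an error at radius $t$ can be blamed on an unmatched vertex or on an error at radius $t+\ell$. The difficulty is that up to $\Delta^\ell$ edges may blame the same distant error. We rule this out with two facts.
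\begin{enumerate}
\item \emph{Sparse sets rarely branch.} A locally computed set of density $\Delta^{-\Omega(\ell)}$ spans average degree at most $2+O(1/\ell)$. This follows from a known entropy inequality. As a result, few edges see such a set on both of their sides (Lemma~\ref{lem:sparse}).
\item \emph{A tree cannot route many independent bits.} Two matchings differ along vertex-disjoint paths. In a tree, the endpoints of these paths determine how they are paired, and each pair forces a relation between two bits. So if many boundary edges of a subtree are decided independently, a constant fraction of the decisions must be paid for by errors (Lemma~\ref{lem:pairing}).
\end{enumerate}

\paragraph{Alarms:} To use independence, we need events that depend on only one side of an edge. Each side makes its own guess for the edge. It raises an \emph{alarm} if it dissents from the radius-$t$ guess, or if it contains a crowd of dissenters. Apart from an affordable set of edges, an error raises the alarm on both sides. The two alarms are independent given the radius-$t$ view, and we bound the product of their probabilities in three cases. In the main case we cut the tree into Voronoi cells around a sparse set of centers and apply the second fact in each cell.

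\paragraph{The algorithm:} For any locally computed matching, an alternating random walk mixes in $O(1+\log_\Delta(1/\eps))$ steps. We sample walks of this length between unmatched vertices, discard those that collide, and augment along the rest. A second moment bound shows that this matches a constant fraction of the unmatched vertices. The use of expansion to get short augmenting paths goes back to Lyons and Nazarov~\cite{LN}, and alternating random walks were used by Goel, Kapralov, and Khanna~\cite{GKK}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Arcs and Views}

Let $T$ be the infinite $\Delta$-regular tree, $\Delta\ge3$. Its vertices carry independent uniform labels $\omega_v\in[0,1]$. An \emph{arc} $g$ is an edge directed from its tail to its head, and $\bar g$ is its reversal. Let $T_g$ be the component containing the head of $g$ after the edge is deleted.

For $k\ge1$, let $A_k(g)$ be the set of arcs in $T_g$ that point away from $g$ and whose heads are at distance $k$ from the head of $g$. These arcs are \emph{ahead} of $g$. Similarly, let $S_k(c)$ be the set of arcs that point away from a vertex $c$ and whose heads are at distance $k$ from $c$.

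The \emph{view} $B_t(e)$ of an edge or arc $e$ is the set of vertices at distance less than $t$ from one of its endpoints. In particular, $B_0(e)=\emptyset$.

\subsection{Algorithms and Densities}

A rule is \emph{equivariant} if it is measurable and commutes with all automorphisms of $T$. All random objects that we define on $T$ are equivariant. Some use auxiliary iid vertex labels that are independent of $\omega$.

\begin{defn}[Matching Algorithms]
An \emph{$r$-round matching algorithm} $f$ is an equivariant rule that assigns each edge $e$ a bit $X_e$, depending only on the labels in $B_r(e)$, such that $X$ is almost surely a matching. Its \emph{vertex survival probability} $P_f$ is the probability that a given vertex is unmatched.
\end{defn}

This is the matching-certified algorithm of~\cite{KS}, with labels on vertices instead of edges. It can be run in $r$ LOCAL rounds. The converse holds with two extra rounds (Section~\ref{sec:finite}).

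Fix a vertex $o$. The \emph{density} of a function $F$ on vertices is $\den{F}=\E F(o)$. For a function on arcs, $\den{F_g}$ is the expected sum of $F_g$ over the $\Delta$ arcs with head $o$. Note that $\den{F_g}=\den{F_{\bar g}}$. We identify sets and events with their indicators.

We count using the \emph{mass transport principle}: $\E\sum_yF(o,y)=\E\sum_yF(y,o)$ for every nonnegative equivariant $F$. It holds because an automorphism exchanges $o$ and $y$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

\begin{defn}[Prediction Error]
Let $\hat X^t_e$ be the more likely value of $X_e$ given the labels in $B_t(e)$, with ties broken towards $0$. Define $u_t:=\den{\hat X^t_g\ne X_g}$.
\end{defn}

For an $r$-round algorithm, $u_t=0$ for all $t\ge r$. Also $\hat X^0=0$, so $u_0=1-P_f$.

\subsection{Distributions}\label{sec:dist}

Fix $t\ge0$, and let $Z_g:=T_g\setminus B_t(g)$. The sets $Z_g$, $B_t(g)$, and $Z_{\bar g}$ partition the vertices. A random variable is \emph{$g$-sided} if it does not depend on $\omega|_{Z_{\bar g}}$. An arc function is \emph{local} if its value at $g$ depends only on the labels in $B_t(g)$. We write $\Pr_t$ and $\Var_t$ for probability and variance given the labels in the radius-$t$ view of the arc in question. Auxiliary labels are held fixed in the following fact.

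\begin{fact}\label{fact:sides}
\begin{enumerate}
\item[(a)] Given the labels in $B_t(g)$, the $g$-sided variables are independent of the $\bar g$-sided variables.
\item[(b)] If $h$ is ahead of $g$, every $h$-sided variable is $g$-sided. If $h\in A_k(g)$, then $\hat X^{s}_h$ is $g$-sided for all $s\le t+k$.
\item[(c)] Let $\mathcal S$ be $A_k(g)$ or $S_k(c)$. The sets $Z_h$, $h\in\mathcal S$, are pairwise disjoint. They avoid the views $B_t(h')$ of all arcs $h'$ at levels up to $k$. Given the labels outside these sets, a family consisting of one $h$-sided variable for each $h\in\mathcal S$ is independent, and each member has the same law as given $B_t(h)$.
\end{enumerate}
\end{fact}

All three parts follow by comparing distances. For (c), the sets $Z_h$ lie at distance at least $k+t$ from the head of $g$ (or from $c$), and the views lie at smaller distance.

\begin{fact}\label{fact:guess}
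Let $V,V'$ be bits that are independent given the labels in $B_t(e)$. Then
\[
\Pr[\hat X^t_e\ne X_e]\le2\Pr[V\ne X_e]+\Pr[V'\ne X_e].
\]
\end{fact}

\begin{proof}
Let $\tilde V$ be the more likely value of $V$ given $B_t(e)$. By independence, $\Pr[V\ne\tilde V]\le\Pr[V\ne V']$. So $\tilde V$ satisfies the stated bound, and $\hat X^t_e$ is at least as good a guess as $\tilde V$.
\end{proof}

\paragraph{Swaps:} Let $\omega'$ be an independent copy of $\omega$. Let $\omega^h$ be $\omega$ with its labels on $Z_h$ replaced by those of $\omega'$. For $J\subseteq S_k(c)$, the \emph{swap of $J$} exchanges $\omega$ and $\omega'$ on $\bigcup_{h\in J}Z_h$. It is a measure-preserving involution, and it leaves auxiliary labels alone.

\begin{fact}\label{fact:swap}
Let $D\subseteq S_k(c)$ be a random set that is unchanged by swapping any subset of $D$. Then swapping a uniformly random subset of $D$ preserves the law of $(\omega,\omega')$.
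\end{fact}

\begin{proof}
Each event $\{D=D_0\}$ is invariant under the swaps of all $J\subseteq D_0$.
\end{proof}

\subsection{Other Results}

A \emph{factor of iid} is an equivariant function of iid vertex labels. We use two known theorems.

\begin{thm}[Edge-vertex inequality; Bowen, Backhausz and Szegedy; see {\cite{BS} and \cite[(1)]{BGH}}]\label{thm:entropy}
For a finite-valued factor of iid $\xi$ on $T$ and adjacent vertices $v,w$, the Shannon entropies satisfy $\frac\Delta2H(\xi_v,\xi_w)\ge(\Delta-1)H(\xi_v)$.
\end{thm}

\begin{thm}[Spectral bound; \cite{LN,BSV}]\label{thm:spectral}
Let $F$ be a real factor of iid on $T$ with mean zero, and let $\|F\|^2:=\E F(o)^2<\infty$. Let $\mathsf AF(v)$ be the average of $F$ over the neighbors of $v$. Then $\|\mathsf AF\|\le\lambda\|F\|$, where $\lambda:=2\sqrt{\Delta-1}/\Delta$.
\end{thm}

We also use a standard anti-concentration bound.

\begin{fact}\label{fact:anti}
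A sum of independent bits with variance $\sigma^2>0$ takes each value with probability at most $1/\sigma$.
\end{fact}

\begin{proof}
On $[-\pi,\pi]$, its characteristic function has modulus at most $e^{-\sigma^2(1-\cos\theta)}\le e^{-2\sigma^2\theta^2/\pi^2}$. Fourier inversion gives the bound $\sqrt{\pi/8}/\sigma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Our main technical result is the following lemma.

\begin{lem}[Eliminating many rounds]\label{lem:many}
There is an absolute constant $K\geq 1$ with the following property. Let $f$ be a matching algorithm, let $t\ge0$ and $\ell\ge1$ be integers, and let $\kappa:=u_{t+\ell}+\ell P_f$. If $\kappa\le\Delta^{-1000\ell}$, then $u_t\le K\kappa$.
\end{lem}

For large errors we use the bound of Khoury and Schild. It follows in a few lines from our tools, so we include a proof in our model.

\begin{lem}[Eliminating one round; essentially \cite{KS}]\label{lem:one}
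Every matching algorithm satisfies $u_t+P_f\le147(u_{t+1}+P_f)$ for all $t\ge0$. Hence $P_f\ge147^{-r}$ for every $r$-round algorithm.
\end{lem}

The upper bound repeats a single step.

\begin{lem}[One phase of augmentation]\label{lem:phase}
There is an absolute constant $\delta>0$ with the following property. A matching algorithm with survival probability $p>0$ can be turned into one with survival probability at most $(1-\delta/2)p$, using $O(1+\log_\Delta(1/p))$ more rounds.
\end{lem}

\subsection{Regular Trees}

\begin{proof}[Proof of Theorem~\ref{thm:main} given Lemmas~\ref{lem:many}--\ref{lem:phase}]
Let $L:=\ln(1/\eps)$.

\textbf{Upper bound:} Start from the empty matching and apply Lemma~\ref{lem:phase} until the survival probability is at most $\eps$. This takes $O(L)$ phases of $O(1+L/\ln\Delta)$ rounds each.

\textbf{Lower bound:} Let $f$ be an $r$-round algorithm with $P_f\le\eps$, and let $K':=\max\{2000,8\ln(K+1)\}$. If $L\le K'\ln\Delta$, the claim is $r=\Omega(L)$, which is Lemma~\ref{lem:one}.

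Otherwise let $\ell:=\lfloor L/(2000\ln\Delta)\rfloor\ge1$, so that $\sqrt\eps\le\Delta^{-1000\ell}$. Let $N:=\lceil r/\ell\rceil$, and let $x_j:=u_{(N-j)\ell}+\ell\eps$ for $0\le j\le N$. Then
\[
x_0=\ell\eps\le\eps^{3/4}\qquad\text{and}\qquad x_N\ge1-\eps>\sqrt\eps .
\]
By Lemma~\ref{lem:many}, $x_{j+1}\le(K+1)x_j$ whenever $x_j\le\sqrt\eps$. Considering the first $j$ with $x_j>\sqrt\eps$ gives $(K+1)^N\ge\eps^{-1/4}$. So $N\ge L/(4\ln(K+1))\ge2$, and $r\ge N\ell/2=\Omega(L^2/\ln\Delta)$. In this case that term dominates $L$.
\end{proof}

\subsection{Finite Graphs and Finitary Factors}\label{sec:finite}

In the LOCAL model, we let each vertex name at most one incident edge. An edge is matched if both of its endpoints name it.

\begin{cor}\label{cor:finite}
Let $G$ be an $n$-vertex $\Delta$-regular graph with $\Delta\ge3$.
\begin{enumerate}
\item[(a)] Suppose that $G$ has girth at least $2r+6$. For every $r$-round randomized LOCAL algorithm, there are ports and distinct IDs from $[n^3]$ on which it leaves at least $nP^*(r+2,\Delta)-1\ge n2^{-O(\sqrt{\log n})}-1$ vertices unmatched in expectation.
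\item[(b)] Fix $\gamma>0$. Suppose that $n$ is large, $\Delta\le2^{\sqrt{\log n}}$, and the girth is at least $\gamma\log_\Delta n$. Then an algorithm with $2r+6$ at most the girth leaves only $n2^{-\Omega_\gamma(\sqrt{\log n})}$ vertices unmatched in expectation.
\end{enumerate}
\end{cor}

\begin{proof}
(a) Use the labels to draw independent uniform IDs, to supply the random bits, and to order the neighbors of each vertex as its ports. A vertex that sees a repeated ID names no edge. This defines an $(r+2)$-round matching algorithm on $T$, and by the girth it has the same survival probability on $G$. The IDs collide with probability less than $1/n$, so some valid choice of IDs and ports gives the first bound. The girth also gives $n\ge(\Delta-1)^{r+2}$. Hence $(r+2)\log\Delta\le2\log n$, and \eqref{eq:rate} gives the second bound.

(b) Run the algorithm of Theorem~\ref{thm:main} with $r=\lfloor(\gamma/3)\log_\Delta n\rfloor$. Both $r$ and $\sqrt{r\log\Delta}$ are $\Omega_\gamma(\sqrt{\log n})$.
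\end{proof}

The \emph{coding radius} of a factor of iid perfect matching is the least $R$ such that the labels within distance $R$ of $o$ almost surely determine the partner of $o$. The factor is \emph{finitary} if $R$ is almost surely finite.

\begin{cor}\label{cor:finitary}
For every finitary factor of iid perfect matching of $T$ and every $r\ge1$, we have $\Pr[R\ge r]\ge P^*(r,\Delta)\ge2^{-O(\sqrt{r\log\Delta})}$.
\end{cor}

\begin{proof}
Keep the edges $e$ whose membership in the matching is determined by $B_r(e)$. This is an $r$-round matching algorithm, and it matches $o$ whenever $R<r$.
\end{proof}

\section{Eliminating Many Rounds (Proofs of Lemmas~\ref{lem:many} and~\ref{lem:one})}\label{sec:elim}

Section~\ref{sec:helpers} states three helper lemmas, whose proofs are in Section~\ref{sec:helperproofs}. Section~\ref{sec:alarms} defines alarms, and Section~\ref{sec:cells} contains the argument on Voronoi cells. Section~\ref{sec:complete} combines these to prove Lemma~\ref{lem:many}. Lemma~\ref{lem:one} is proved in Section~\ref{sec:one}.

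\subsection{Three Helper Lemmas}\label{sec:helpers}

\begin{defn}[Loaded Arcs]
A \emph{weight} is a nonnegative factor of iid $\mu$ on the vertices. For an integer $R\ge1$, an arc $g$ is \emph{$(\mu,R)$-loaded} if the vertices of $T_g$ at distance less than $R$ from its head have total weight at least $1$.
\end{defn}

\begin{defn}[Cells and Borders]
Let $\cC$ be a factor of iid set of \emph{centers}. Assign each vertex within distance $R$ of $\cC$ to its nearest center, breaking ties by auxiliary priorities of the centers. The vertices assigned to $c$ form its \emph{$R$-cell}. A \emph{border} is an edge between two different cells.
\end{defn}

A cell contains the path from each of its vertices to its center.

\begin{lem}[Sparse sets rarely branch]\label{lem:sparse}
\begin{enumerate}
\item[(a)] If $\den{\cC}\le\Delta^{-22R}$, the borders of the $R$-cells have density $\lesssim\den{\cC}$.
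\item[(b)] If $\den\mu\le\Delta^{-22R}$, the arcs $g$ for which both $g$ and $\bar g$ are $(\mu,R)$-loaded have density $\lesssim R\den\mu$.
\end{enumerate}
\end{lem}

The second lemma controls how many arcs can blame the same weight.

\begin{lem}[Charging without a crowd]\label{lem:charge}
Let $\mu$ be a weight, and let $b$ be an equivariant arc function with values in $[0,1]$. Let $b^+_g:=\sum_{k=1}^{2R}\sum_{h\in A_k(g)}b_h$. For every $\tau\ge0$,
\[
\den{b_{\bar g}\,\one[g\text{ is $(\mu,R)$-loaded}]\,\one[b^+_g\le\tau]}\le(\tau+R)\den\mu .
\]
\end{lem}

The third lemma is purely combinatorial.

\begin{lem}[Pairing]\label{lem:pairing}
Let $Q$ be a finite subtree of $T$. Let $\Lambda$ be a set of arcs leaving $Q$ whose heads are at pairwise even distances, and let $\beta$ be the number of other arcs leaving $Q$. Let $D\subseteq\Lambda$.

For each $J\subseteq D$, let $X^J$ be a matching of $T$ and let $(Y^J_h)_{h\in\Lambda}$ be bits, where $Y^J_h\ne Y^\emptyset_h$ exactly when $h\in J$. Let $w(J)$ be the number of $h\in\Lambda$ with $Y^J_h\ne X^J_h$. Let $z(J)$ be the number of vertices of $Q$ that are unmatched in $X^J$. Then, for a uniformly random $J$,
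\[
|D|\le12\,\big(\beta+\E_J[4w(J)+2z(J)]\big).
\]
\end{lem}

\subsection{One-Sided Guesses and Alarms}\label{sec:alarms}

Fix $f,t,\ell,\kappa$ as in Lemma~\ref{lem:many}. Let $m\ge1$ be a constant that we choose at the end. No constant hidden by $\lesssim$ depends on $m$.

\paragraph{One-sided guesses:} For bits $x$ on arcs, define
\[
\Phi_{g,k}(x):=\sum_{i=0}^{k-1}(1-\Delta)^i+(-1)^k\sum_{h\in A_k(g)}x_h .
\]
If the head of $g$ is matched, then $X_g=1-\sum_{h\in A_1(g)}X_h$. By iteration,
\begin{equation}\label{eq:flow}
X_g=\Phi_{g,k}(X)\quad\text{if every vertex of $T_g$ at distance less than $k$ from the head of $g$ is matched.}
\end{equation}
Set $Y_g:=1$ if more than half of the values $\Phi_{g,k}(\hat X^{t+\ell})$, $\ell\le k<2\ell$, are equal to $1$. Otherwise set $Y_g:=0$. By Fact~\ref{fact:sides}(b), $Y_g$ is $g$-sided.

\paragraph{Events:} For each arc $g$, define
\[
\Err_g:=\{\hat X^t_g\ne X_g\},\qquad \Wr_g:=\{Y_g\ne X_g\},\qquad \Dis_g:=\{Y_g\ne\hat X^t_g\}.
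\]
Thus $\Dis_g$ holds when exactly one of $\Err_g$ and $\Wr_g$ holds, and we then say that $g$ \emph{dissents}. Let $\Cr_g$ be the event that more than $m\ell$ arcs of $A_1(g)\cup\dots\cup A_{4\ell}(g)$ dissent. Let
\[
\Al_g:=\Dis_g\vee\Cr_g,\qquad \alpha_g:=\Pr\nolimits_t[\Al_g].
\]
The events $\Dis_g$, $\Cr_g$, and $\Al_g$ are $g$-sided, and $\alpha$ is local. Since $\Var_t(Y_g)=q(1-q)$ for $q=\Pr_t[\Dis_g]\le\alpha_g$, we have
\begin{equation}\label{eq:split}
\alpha_g\le\Pr\nolimits_t[\Cr_g]+4\Var_t(Y_g)\qquad\text{whenever }\alpha_g\le3/4 .
\end{equation}

\paragraph{Weights:} Define
\begin{align*}
\mu_0(v)&:=\one[v\text{ is unmatched}]+\tfrac2\ell\,\#\{e\ni v:\hat X^{t+\ell}_e\ne X_e\},\\
\mu(v)&:=\mu_0(v)+\tfrac1{m\ell}\,\#\{e\ni v:\hat X^t_e\ne X_e\}.
\end{align*}
Let $\Ld_g$ be the event that $g$ is $(\mu,6\ell)$-loaded, and let $\eta:=\ell\den\mu$. Then
\begin{equation}\label{eq:eta}
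\ell\den{\mu_0}\le2\kappa\qquad\text{and}\qquad\kappa\le\eta\le2\kappa+u_t/m .
\end{equation}

\begin{prop}\label{prop:basic}
\begin{enumerate}
\item[(a)] $\Wr_g$ implies that $g$ is $(\mu_0,2\ell)$-loaded.
\item[(b)] $\Cr_g$ implies $\Ld_g$. Moreover, $\Al_g$ implies $\Err_g\vee\Ld_g$.
\item[(c)] Both $\den\mu$ and $\den{\alpha_g}$ are at most $\Delta^{-900\ell}$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) If $Y_g\ne X_g$, at least $\ell/2$ of the values $\Phi_{g,k}(\hat X^{t+\ell})$ differ from $X_g$. By~\eqref{eq:flow}, either $T_g$ has an unmatched vertex at distance less than $2\ell$ from the head, or at least $\ell/2$ of the levels $A_k(g)$ contain an error of $\hat X^{t+\ell}$. In both cases $g$ is loaded.

(b) Suppose that $\Cr_g$ holds. If one of the dissenting arcs satisfies $\Wr$, apply (a) to it. Otherwise all of them satisfy $\Err$, and their heads carry total weight at least $1$. For the second claim, $\Dis_g$ implies $\Err_g$ or $\Wr_g$.

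(c) By mass transport, the $(\nu,R)$-loaded arcs have density at most $\Delta^{R+1}\den\nu$ for every weight $\nu$. Fact~\ref{fact:guess}, applied to $Y_g$ and $Y_{\bar g}$, gives $u_t\le3\den{\Wr_g}\le3\Delta^{2\ell+1}\den{\mu_0}$. So $\den\mu\le4\Delta^{2\ell+1}\den{\mu_0}$. By (b), $\den{\alpha_g}\le u_t+\Delta^{6\ell+1}\den\mu$. Now use $\den{\mu_0}\le2\Delta^{-1000\ell}$.
\end{proof}

Below, we apply Lemma~\ref{lem:sparse} only with $R\le27\ell$, and only to sums of at most two weights of density at most $\Delta^{-900\ell}$. Its hypothesis therefore always holds.

We first show that few errors fail to raise an alarm.

\begin{prop}\label{prop:silent}
$\den{\Err_g\wedge\neg\Al_g}\lesssim m\kappa$.
\end{prop}

\begin{proof}
On this event $\Wr_g$ holds and $\Cr_g$ fails. The arcs for which $\Wr_{\bar g}$ also holds have density $\lesssim\ell\den{\mu_0}$, by Proposition~\ref{prop:basic}(a) and Lemma~\ref{lem:sparse}(b). For the other arcs, $\bar g$ dissents. Lemma~\ref{lem:charge}, with weight $\mu_0$, $b=\one[\Dis]$, $R=2\ell$, and $\tau=m\ell$, bounds their density by $(m+2)\ell\den{\mu_0}$.
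\end{proof}

From now on, $b^+_g$ denotes the sum of $b$ over $A_1(g)\cup\dots\cup A_{12\ell}(g)$.

\begin{prop}\label{prop:light}
Let $b$ be a local arc function with values in $[0,1]$, such that $b_g=0$ whenever $\alpha_g>3/4$. For every $s\ge1$,
\[
\den{b_{\bar g}\,\one[\Al_g]\,\one[b^+_g\le s\ell]}\lesssim s\eta+m\kappa .
\]
\end{prop}

\begin{proof}
The quantity inside the brackets is $g$-sided. Where it is positive, $\Al_{\bar g}$ fails with conditional probability at least $1/4$. By Fact~\ref{fact:sides}(a), we may therefore insert the factor $\one[\neg\Al_{\bar g}]$ at the cost of a factor of $4$.

By Proposition~\ref{prop:basic}(b), $\Err_g$ or $\Ld_g$ holds. The first case contributes $\lesssim m\kappa$, by Proposition~\ref{prop:silent} for $\bar g$. The second contributes at most $(s+6)\eta$, by Lemma~\ref{lem:charge} with weight $\mu$ and $R=6\ell$.
\end{proof}

\subsection{Guesses Near a Center Have Little Variance}\label{sec:cells}

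\begin{prop}\label{prop:cells}
Let $\cC$ be a set of centers with $\den\cC\le\Delta^{-900\ell}$. Suppose that membership of a vertex $v$ in $\cC$ depends only on the labels $\omega$ within distance $t$ of $v$ and on an auxiliary label at $v$. Let $\Cen_g$ be the event that $g$ is $(\one_\cC,13\ell)$-loaded. Then
\[
\den{\Var_t(Y_h)\,\one[\Cen_{\bar h}]}\lesssim\kappa+\ell\den\cC .
\]
\end{prop}

\begin{proof}
For every arc $g$, whether a vertex of $T_g$ is a center is $g$-sided. In particular, $\Cen_{\bar h}$ is the same under $\omega$ and $\omega^h$. So the left side is half the density of the arcs $h$ that satisfy $\Cen_{\bar h}$ and $Y_h(\omega)\ne Y_h(\omega^h)$.

Call $h$ \emph{free} if $Y_h(\omega)\ne Y_h(\omega^h)$, and $h$ is $(\one_\cC,27\ell)$-loaded under neither $\omega$ nor $\omega^h$. We apply Lemma~\ref{lem:sparse}(b) to $\omega$ and to $\omega^h$, which have the same law. It shows that the counted arcs that are not free have density $\lesssim\ell\den\cC$. It remains to count the free arcs with $\Cen_{\bar h}$.

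\textbf{Grouping by cell and level:} Let $\rho:=13\ell$, and form the $\rho$-cells. For a center $c$ and $1\le k\le\rho$, define:
\begin{itemize}
\item $Q(c,k)$, the set of vertices in the cell of $c$ at distance less than $k$ from $c$;
\item $\Lambda(c,k)$, the set of arcs of $S_k(c)$ with head in the cell of $c$;
\item $D(c,k)$, the set of free arcs of $\Lambda(c,k)$.
\end{itemize}
These sets are empty if $c$ is not a center. Every arc that leaves $Q(c,k)$ is either in $\Lambda(c,k)$ or is a border.

Suppose that $h$ is free and $\Cen_{\bar h}$ holds. Then the head of $h$ is within distance $\rho$ of a center, and its nearest center is not in $T_h$. So $h$ lies in some $D(c,k)$.

\textbf{Invariance under swaps:} Fix $c$ and $k$, and swap a subset $J$ of $D(c,k)$. By Fact~\ref{fact:sides}(c), and since freeness is symmetric in $\omega$ and $\omega^h$, the free arcs of $S_k(c)$ stay the same. A vertex can enter or leave $\cC$ only if it lies in $T_h$ for some $h\in J$. By freeness, it is then at distance at least $27\ell>2\rho$ from $c$. The cell of $c$ is determined by the centers within distance $2\rho$ of $c$. Hence $Q(c,k)$, $\Lambda(c,k)$, and $D(c,k)$ do not change. For $h\in\Lambda(c,k)$, the swap flips $Y_h$ exactly when $h\in J$.

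\textbf{Counting:} The matchings that $f$ outputs after these swaps satisfy the hypothesis of Lemma~\ref{lem:pairing}. By Fact~\ref{fact:swap},
\[
\E|D(c,k)|\le12\,\E[\beta+4w+2z].
\]
Here $\beta$ counts the borders leaving $Q(c,k)$, $w$ counts the arcs of $\Lambda(c,k)$ that satisfy $\Wr$, and $z$ counts the unmatched vertices of $Q(c,k)$.

Sum over $k$ and apply mass transport. Each border arc and each unmatched vertex is counted at most $\rho$ times. Each arc $h$ lies in at most one set $\Lambda(c,k)$, and then it satisfies $\Cen_{\bar h}$. The density of the free arcs with $\Cen_{\bar h}$ is therefore
\[
\lesssim\rho\den{\text{borders}}+\den{\Wr_h\wedge\Cen_{\bar h}}+\rho P_f .
\]
The first term is $\lesssim\ell\den\cC$ by Lemma~\ref{lem:sparse}(a). The second is $\lesssim\kappa+\ell\den\cC$ by Lemma~\ref{lem:sparse}(b) for the weight $\mu_0+\one_\cC$. The third is at most $13\kappa$.
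\end{proof}

\subsection{Completing the Elimination (Proof of Lemma~\ref{lem:many})}\label{sec:complete}

\begin{proof}
By Proposition~\ref{prop:silent} and Fact~\ref{fact:sides}(a),
\begin{equation}\label{eq:product}
u_t\le\den{\Al_g\wedge\Al_{\bar g}}+O(m\kappa)=\den{\alpha_g\alpha_{\bar g}}+O(m\kappa).
\end{equation}
Call $g$ \emph{likely} if $\alpha_g>3/4$. We show that each of the following three cases contributes $\lesssim\eta+m\kappa$ to $\den{\alpha_g\alpha_{\bar g}}$.

\medskip\noindent\textbf{Case 1: both directions are likely.}
Given the view, both alarms occur with probability more than $9/16$. The event $\Err_g$ has conditional probability at most $1/2$, by the definition of $\hat X^t$. By Proposition~\ref{prop:basic}(b), $\Pr_t[\Ld_g\wedge\Ld_{\bar g}]\ge1/16$. So these arcs have density at most $16\den{\Ld_g\wedge\Ld_{\bar g}}\lesssim\eta$, by Lemma~\ref{lem:sparse}(b).

\medskip\noindent\textbf{Case 2: neither direction is likely.}
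Let $b_g:=\alpha_g\one[\alpha_g\le3/4]$, and let $\Rich_g$ be the $g$-sided event $b^+_g>780\ell$. We split the event that both alarms occur according to whether both directions are rich. This gives
\[
\den{b_gb_{\bar g}}\le2\den{b_{\bar g}\,\one[\Al_g\wedge\neg\Rich_g]}+\den{\Rich_g\wedge\Rich_{\bar g}} .
\]
Proposition~\ref{prop:light} bounds the first term.

For the second, let $\Vis_g$ be the event that, for some $1\le k\le12\ell$, either an arc of $A_k(g)$ satisfies $\Cr$ or $\Phi_{g,k}(Y)\notin\{0,1\}$. This event is $g$-sided. By~\eqref{eq:flow} and Proposition~\ref{prop:basic}, it implies that $g$ is $(\mu,18\ell)$-loaded. We claim that
\begin{equation}\label{eq:rich}
\Pr\nolimits_t[\Rich_g]\le2\Pr\nolimits_t[\Vis_g].
\end{equation}
If $g$ is rich, there is a first level $k\le12\ell$ with $\sum_{h\in A_k(g)}b_h>65$. Condition on the labels outside the sets $Z_h$, $h\in A_k(g)$. By Fact~\ref{fact:sides}(c), these labels determine whether $k$ is that first level, and the pairs $(Y_h,\Cr_h)$ are now independent. By~\eqref{eq:split}, one of the following holds.
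\begin{itemize}
\item $\sum_h\Pr_t[\Cr_h]\ge1$. Then some $\Cr_h$ occurs with probability at least $1-1/e$.
\item $\sum_h\Var_t(Y_h)\ge16$. Then $\Phi_{g,k}(Y)\notin\{0,1\}$ with probability at least $1/2$, by Fact~\ref{fact:anti}.
\end{itemize}
Summing over $k$ proves~\eqref{eq:rich}. By Fact~\ref{fact:sides}(a) and Lemma~\ref{lem:sparse}(b),
\[
\den{\Rich_g\wedge\Rich_{\bar g}}\le4\den{\Vis_g\wedge\Vis_{\bar g}}\lesssim\eta .
\]

\medskip\noindent\textbf{Case 3: exactly one direction is likely.}
Now let $b_g:=\alpha_g\one[\alpha_g\le3/4<\alpha_{\bar g}]$ and $\Gamma:=\den{b_g}$. This case contributes at most $2\Gamma$.

Let $s\ge1$. Using auxiliary labels, make each vertex $v$ a center independently with probability
\[
1-\exp\Big(-\frac1{s\ell}\sum_{h\text{ with head }v}b_h\Big).
\]
Then $\ell\den\cC\le\Gamma/s$. By Proposition~\ref{prop:basic}(c), this set satisfies the hypothesis of Proposition~\ref{prop:cells}. Given $\omega$, if $b^+_g>s\ell$, then $\Cen_g$ holds with probability at least $1-1/e>1/2$. Since $b_{\bar g}>0$ implies $\alpha_g>3/4$, Proposition~\ref{prop:light} gives
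\[
\tfrac34\Gamma\le\den{b_{\bar g}\one[\Al_g]}\le O(s\eta+m\kappa)+2\den{b_{\bar g}\one[\Cen_g]} .
\]
The event $\Cen_g$ is $g$-sided. So \eqref{eq:split} and Fact~\ref{fact:sides}(a) give
\[
\den{b_{\bar g}\one[\Cen_g]}\le\den{\Cr_{\bar g}\wedge\Cen_g}+4\den{\Var_t(Y_{\bar g})\one[\Cen_g]}\lesssim\eta+\ell\den\cC .
\]
The last step uses Lemma~\ref{lem:sparse}(b) for the weight $\mu+\one_\cC$ on the first term, and Proposition~\ref{prop:cells} on the second. Hence $\Gamma\le C(s\eta+m\kappa+\Gamma/s)$ for an absolute constant $C\ge1$. Choosing $s:=2C$ gives $\Gamma\lesssim\eta+m\kappa$.

\medskip\noindent\textbf{Conclusion.}
By~\eqref{eq:product}, the three cases, and~\eqref{eq:eta}, there is an absolute constant $C'\ge1$ with
\[
u_t\le C'(m\kappa+u_t/m).
\]
Choosing $m:=2C'$ gives $u_t\le4C'^2\kappa$.
\end{proof}

\subsection{Proofs of the Helper Lemmas}\label{sec:helperproofs}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
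\textbf{Sparse sets span few edges:} This step is a standard consequence of Theorem~\ref{thm:entropy}; compare~\cite{CHV}. Let $\xi$ be the indicator of a factor of iid vertex set of density $0<a\le\Delta^{-20R}$. Let $d$ be the expected number of neighbors in the set of a vertex in the set. We show that $d/2\le1+1/(8R)$, so assume $d\ge2$.

For adjacent $v,w$, Theorem~\ref{thm:entropy} bounds the mutual information:
\[
I(\xi_v;\xi_w)\le\tfrac2\Delta H(\xi_v)\le\tfrac{2a}\Delta\ln(e/a).
\]
The mutual information is a sum of four nonnegative terms of the form $p\ln(p/q)-p+q$. The term for $\xi_v=\xi_w=1$ has $p=ad/\Delta$ and $q=a^2$. So $d\ln\frac d{ea\Delta}\le2\ln(e/a)$, and
\[
\frac d2\le1+\frac{\ln(e^2\Delta/2)}{\ln(2/(ea\Delta))}\le1+\frac{2.2\ln\Delta}{(20R-1.3)\ln\Delta}\le1+\frac1{8R}.
\]

\textbf{Part (a):} Let $\gamma:=\den\cC$, and let $\beta$ be the number of borders per vertex, that is, half their density as arcs. Let $F$ consist of the centers, the borders, and the paths from the endpoints of the borders to their centers. The vertex density $a$ of $F$ satisfies
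\[
a\le\Delta^{R+1}\gamma\le\Delta^{-20R}\qquad\text{and}\qquad a\le\gamma+2R\beta .
\]
Each vertex of $F$ that is not a center has one edge towards its center. So $F$ has $a-\gamma+\beta$ edges per vertex. By the first step, $\beta-\gamma\le a/(8R)\le\gamma/8+\beta/4$. Hence $\beta\le3\gamma/2$, and $F$ has at most $(2R+1)\beta\lesssim R\gamma$ edges per vertex.

\textbf{Part (b):} Make each vertex $v$ a center independently with probability $1-e^{-\mu(v)}$, so that $\gamma\le\den\mu$. Suppose that $g$ and $\bar g$ are both loaded. With probability at least $(1-1/e)^2$, each side contains a center at distance less than $R$ from the edge.

In that event, every vertex on the path between these two centers lies in a cell. The borders on the path cut it into segments, each inside one cell and each with both ends in $F$. The part of $F$ inside a cell is connected, so the whole path lies in $F$. In particular, $g$ is an edge of $F$. The bound on the edges of $F$ completes the proof.
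\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:charge}]
For a vertex $x$, let $\mathcal G_x$ be the set of arcs $g$ such that $b^+_g\le\tau$, $x\in T_g$, and $x$ is at distance less than $R$ from the head of $g$. By mass transport, the left side is at most $\E[\mu(o)\sum_{g\in\mathcal G_o}b_{\bar g}]$.

Choose $g\in\mathcal G_o$ with head farthest from $o$. At most $R$ arcs of $\mathcal G_o$ lie on the path from the tail of $g$ to $o$. Any other $h\in\mathcal G_o$ lies in $T_g$, by the choice of $g$. It points towards that path, so $\bar h\in A_k(g)$ for some $k\le2R$. The sum is therefore at most $R+b^+_g\le R+\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pairing}]
Let $J':=D\setminus J$. Call $h\in\Lambda$ \emph{faulty} if $Y^J_h\ne X^J_h$ or $Y^{J'}_h\ne X^{J'}_h$. There are at most $w(J)+w(J')$ faulty arcs. An arc of $\Lambda$ that is not faulty lies in $X^J\triangle X^{J'}$ exactly when it lies in $D$.

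The edges of $X^J\triangle X^{J'}$ with an endpoint in $Q$ form vertex-disjoint alternating paths. Each non-faulty arc of $D$ is an end edge of one of them. Let $D'$ be the set of these arcs whose path has a second non-faulty arc of $D$ at its other end. The path of any other non-faulty arc of $D$ ends in one of the following:
\begin{itemize}
\item a faulty arc;
\item one of the $\beta$ other arcs leaving $Q$;
\item a vertex of $Q$ that is unmatched in $X^J$ or in $X^{J'}$.
\end{itemize}
Different paths have different ends, and $J'$ is also uniform. Counting the faulty arcs of $D$ as well, we get
\[
\E|D\setminus D'|\le\beta+\E[4w(J)+2z(J)].
\]

Now fix $D_0\subseteq D$. At most one system of vertex-disjoint paths has the heads of $D_0$ as its set of endpoints. Indeed, an edge must belong to the system exactly when an odd number of these heads lie on each side of it. So the event $D'=D_0$ can occur with only one pairing of $D_0$.

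Each path of this pairing has even length and alternates. Its two end edges therefore have different values in $X^J$, and so different bits $Y^J$. The bits $Y^J_h$, $h\in D$, are independent and uniform. Thus $\Pr[D'=D_0]\le2^{-|D_0|/2}$, and
\[
\E\,8^{-|D\setminus D'|}\le\sum_{D_0\subseteq D}8^{-|D\setminus D_0|}\,2^{-|D_0|/2}=\big(\tfrac18+2^{-1/2}\big)^{|D|}\le8^{-|D|/12}.
\]
By Jensen's inequality, $\E|D\setminus D'|\ge|D|/12$.
\end{proof}

\subsection{Eliminating One Round (Proof of Lemma~\ref{lem:one})}\label{sec:one}

\begin{proof}
For an arc $h$, let $V_h:=\hat X^{t+1}_h(\omega^h)$. Let $D$ be the set of $h\in S_1(o)$ with $V_h\ne\hat X^{t+1}_h(\omega)$. For distinct $h,h'\in S_1(o)$, the view $B_{t+1}(h)$ avoids $Z_{h'}$. So $D$ is invariant under swaps, and swapping $J\subseteq D$ flips $\hat X^{t+1}_h$ exactly for $h\in J$.

Lemma~\ref{lem:pairing} with $Q=\{o\}$ and $\Lambda=S_1(o)$, together with Fact~\ref{fact:swap}, gives $\E|D|\le48u_{t+1}+24P_f$. Hence $\den{V_h\ne X_h}\le49u_{t+1}+24P_f$.

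Outside $B_t(h)$, the bit $V_h$ depends only on $\omega|_{Z_{\bar h}}$ and $\omega'|_{Z_h}$. So $V_h$ and $V_{\bar h}$ are independent given the labels in $B_t(h)$. Fact~\ref{fact:guess} gives $u_t\le147u_{t+1}+72P_f$, which proves the first claim. The second follows from $u_0+P_f=1$ and $u_r=0$.
\end{proof}

\section{Sampling Alternating Walks (Proof of Lemma~\ref{lem:phase})}\label{sec:upper}

Let $U$ be the set of unmatched vertices, so $\den U=p$. Let $\pi(v)$ be the partner of $v$, with $\pi(v):=v$ for $v\in U$. Let $\lambda$ be as in Theorem~\ref{thm:spectral}, and let $j$ be the least integer with $\lambda^j\le p^3/2$. For all $\Delta\ge3$ we have $1/\Delta\le\lambda\le0.95$ and $\log(1/\lambda)=\Omega(\log\Delta)$. So $j=O(1+\log_\Delta(1/p))$.

\begin{defn}[Walks]
A \emph{walk} is a sequence $(x_1,y_1,\dots,x_j,y_j)$ in which $x_1,y_j\in U$, each $y_i$ is a neighbor of $x_i$, and $x_{i+1}=\pi(y_i)$. Vertices may repeat.
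\end{defn}

\begin{prop}\label{prop:augment}
The vertices of every walk contain an augmenting path.
\end{prop}

\begin{proof}
Let $i$ be the first index with $y_i\in U$. Up to $y_i$, consecutive vertices of the sequence are adjacent. The $x$'s are at even distance from $x_1$ and the $y$'s are at odd distance, so $y_i\ne x_1$. The sequence crosses every edge of the tree path from $x_1$ to $y_i$ in the forward direction. It leaves a vertex at odd distance only along a matching edge. So every second edge of the path is in the matching, and both ends of the path are unmatched.
\end{proof}

\paragraph{The algorithm:} Select each walk independently with probability $q:=\delta\Delta^{-j}/p$, where $0<\delta\le1$ is a constant chosen below. Note that $q\le1$. Keep the selected walks that share no vertex with another selected walk, and augment along the path of Proposition~\ref{prop:augment} in each of them.

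This takes $O(j)$ rounds. To make it equivariant, split each label into independent strings and use fresh strings in each phase. One string per vertex is used to order the neighbors of every vertex, which indexes the walks from $x_1$. Another string at $x_1$ supplies their coins. The number $p$ is a constant built into the algorithm.

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Let $\Pi F(v):=F(\pi(v))$. By mass transport, $\Pi$ preserves means and norms. Let $\phi_i:=(\mathsf A\Pi)^i\one_U$. Then $0\le\phi_i\le1$, and Theorem~\ref{thm:spectral} gives
\begin{equation}\label{eq:mix}
\|\phi_i-p\|\le\lambda^i\sqrt p .
\end{equation}

\textbf{Many walks are selected:} The number of walks that start at $v$ is $\Delta^j\one_U(v)\phi_j(v)$. By~\eqref{eq:mix} and the Cauchy--Schwarz inequality, $\E[\one_U(o)\phi_j(o)]\ge p^2-\lambda^jp\ge p^2/2$. So the expected number of selected walks that start at $o$ is at least $\delta p/2$.

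\textbf{Few walks collide:} Let $\Psi(v)$ be $q$ times the number of walks that visit $v$. The number of walks with $x_{i+1}=v$ is $\Delta^j\phi_i(\pi(v))\phi_{j-i}(v)$. The reversal of a walk is a walk, so the visits as some $y_i$ have the same total. Therefore
\[
\Psi\le\frac{2\delta}p\sum_{i=0}^{j-1}(\Pi\phi_i)\,\phi_{j-i}.
\]
In each product, one factor has index $a:=\min\{i,j-i\}$ and the other has index at least $j/2$. Write the latter as $p$ plus its deviation from $p$. By~\eqref{eq:mix},
\[
\|(\Pi\phi_i)\,\phi_{j-i}\|\le p\,(p+\lambda^a\sqrt p)+\lambda^{j/2}\sqrt p\le2p^2+\lambda^ap^{3/2}.
\]
Since $j\sqrt p=O(1)$ and $\lambda\le0.95$, summing over $i$ gives $\|\Psi\|^2\le C\delta^2p$ for an absolute constant $C\ge1$.

Two distinct walks are both selected with probability $q^2$. Charge each colliding pair to a vertex that the two walks share. By mass transport, the expected number of discarded walks that start at $o$ is at most $\|\Psi\|^2$.

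For $\delta:=1/(4C)$, the kept walks therefore have density at least $\delta p/2-C\delta^2p=\delta p/4$. They are vertex-disjoint, and each of them matches two vertices of $U$. The new survival probability is at most $(1-\delta/2)p$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGH} \'A. Backhausz, B. Gerencs\'er, and V. Harangi. Entropy inequalities for factors of IID. \emph{Groups Geom. Dyn.}, 13, 2019. arXiv:1706.04937.

\bibitem{BS} \'A. Backhausz and B. Szegedy. On large-girth regular graphs and random processes on trees. \emph{Random Structures Algorithms}, 53, 2018.

\bibitem{BSV} \'A. Backhausz, B. Szegedy, and B. Vir\'ag. Ramanujan graphings and correlation decay in local algorithms. \emph{Random Structures Algorithms}, 47, 2015.

\bibitem{BCdO} A. Balliu, F. Casagrande, F. d'Amore, and D. Olivetti. New hardness results for the LOCAL model via a simple self-reduction. arXiv:2510.19972, 2025.

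\bibitem{BdO} A. Balliu, F. d'Amore, and D. Olivetti. Distributed lower bounds via automatic self-reduction. arXiv:2609.34753, 2026.

\bibitem{BCGGRV} S. Brandt, Y.-J. Chang, J. Greb\'ik, C. Grunau, V. Rozho\v{n}, and Z. Vidny\'anszky. Local problems on trees from the perspectives of distributed algorithms, finitary factors, and descriptive combinatorics. In \emph{ITCS}, 2022. arXiv:2106.02066.

\bibitem{CHV} E. Cs\'oka, V. Harangi, and B. Vir\'ag. Entropy and expansion. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 56, 2020.

\bibitem{CL} E. Cs\'oka and G. Lippner. Invariant random matchings in Cayley graphs. arXiv:1211.2374, 2012.

\bibitem{GKK} A. Goel, M. Kapralov, and S. Khanna. Perfect matchings in $O(n\log n)$ time in regular bipartite graphs. In \emph{STOC}, 2010. arXiv:0909.3346.

\bibitem{KPSW} S. Khoury, M. Purohit, A. Schild, and J. Wang. On the randomized locality of matching problems in regular graphs. arXiv:2510.19151, 2025.

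\bibitem{KS} S. Khoury and A. Schild. Round elimination via self-reduction: Closing gaps for distributed maximal matching. In \emph{FOCS}, 2025.

\bibitem{KMW} F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local computation: Lower and upper bounds. \emph{J. ACM}, 63(2), 2016.

\bibitem{LN} R. Lyons and F. Nazarov. Perfect matchings as IID factors on non-amenable groups. \emph{European J. Combin.}, 32, 2011.

\end{thebibliography}

\end{document}
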